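# Directional Pooling for Robust Multi-Task Regression with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-task linear regression, most tasks have similar parameters and an unknown fraction are arbitrary. Existing efficient estimators reach the minimax rate when the designs are well conditioned or balanced across tasks. We show that neither condition is needed. Our estimator caps the information that each task contributes, one direction at a time, and lets the task estimate the capped directions from its own data. It runs in polynomial time and knows neither the number of outliers nor the similarity level. Its overall error satisfies an oracle inequality with a universal constant. For every collection of full-rank designs, this error is minimax up to a constant once the dimension exceeds the logarithm of the number of tasks. On balanced designs with Gaussian noise, the same estimator also attains the minimax error of each individual task up to a logarithm, including the dependence on the balancedness constant.

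## 1 Introduction

Multi-task learning fits related models together, so that each benefits from the data of the others (Evgeniou and Pontil, 2004). Consider $m$ linear regressions in dimension $d$, with $n$ observations each. Separate fits have mean squared prediction error $d/n$. If the parameters coincide, pooling reduces the average error to $d/(mn)$.

Duan and Wang (2023) formalized the cases in between. All but $\varepsilon m$ parameters lie within Euclidean distance $h$ of a common vector, the others are arbitrary, and both $\varepsilon$ and $h$ are unknown. They showed that the optimal error, averaged over tasks, is

$$
\mathfrak r=\frac{d}{mn}+\min\Big\{h^2,\frac dn\Big\}+\frac{\varepsilon d}{n} \tag{1}
$$

up to logarithms. Their upper bound requires every design to be well conditioned. Kim (2026) replaced this requirement with a balancedness condition, which compares the designs with one another. The resulting bound grows with a balancedness constant $B$, and it reverts to the rate of separate learning when $B$ is large.

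Both conditions fail in ordinary situations. Suppose that hospitals fit the same outcome model and that each specializes in a different group of patients. A hospital then holds little information in most directions and nearly all the available information in a few. If its parameter is unusual, it drags the pooled fit along those directions without leaving a large residual.

This leaves open whether an efficient estimator can attain (1) *with no lower bound on the designs and no relation between them*. We give such an estimator, which we call Directionally Capped Pooling (DCP).

Section 2 reviews earlier work and lists our results. Section 3 explains the approach on an example, and Section 4 sets up a single regression. Section 5 develops the two components of the estimator. Section 6 presents the algorithm and its guarantees. The proofs are in the appendices.

## 2 Related Work

**Shrinkage towards a common parameter.** The two closest works are Duan and Wang (2023) and Kim (2026). The first penalizes the Euclidean distance from each task to a common centre, and the second uses a design-weighted distance. Both adapt to $\varepsilon$ and $h$, and both protect every task against negative transfer. In both, outliers contribute a term of order $\varepsilon^2d/n$ to the error of a related task.

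Their optimality statements hold up to factors that depend on the designs, and these factors can be arbitrarily large.

**Spectral filtering.** Filtering removes the dimension from the cost of outliers in mean estimation (Diakonikolas et al., 2016). It has been applied to gradients in stochastic optimization (Diakonikolas et al., 2019), federated learning (Zhu et al., 2023), and multi-task learning (Tian et al., 2026). Our Algorithm 1 is a variant of this method, and its analysis uses the usual invariant that outliers lose more weight than inliers.

These guarantees assume regularity of the covariates or gradients. With arbitrary designs, that regularity has to be created first.

**Limiting influence.** Chen et al. (2023) clip the sizes of the largest batches in scalar robust estimation. Cohen et al. (2015) show that reweighting at most $kd$ rows of a matrix makes every leverage score at most $1/k$. Our Lemma 5.2 is a block version of that statement. It uses the parallel sum of Anderson and Duffin (1969) and a fixed-point equation of the type studied by Maronna (1976). Hardt and Moitra (2013) use a related rescaling for robust subspace recovery.

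**Deciding when to pool.** Our last step accepts a shared estimate when its design-weighted distance from the local estimate is within a multiple of the confidence radius. Cherkaoui et al. (2025) use a criterion of this kind for linear bandits. We choose the level of the cap by penalized least squares, following Birgé and Massart (2001).

### 2.1 Our contributions

1. *No eigenvalue or balancedness condition.* DCP satisfies an oracle inequality whose constant does not depend on the designs (Theorem 6.1). It attains (1) in polynomial time.
2. *Individual guarantees.* On balanced designs, the same estimator has a sharper bound for each task. With Gaussian noise, its outlier term is free of the dimension (Theorem 6.2).
3. *Matching lower bounds.* The overall bound is optimal for every full-rank design. The individual bound has the optimal dependence on $B$ (Theorem 6.3).

## 3 Preliminaries

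### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $x_+=\max\{x,0\}$. The order on symmetric matrices is $\preceq$. The letters $c$ and $C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. There are $m\ge2$ tasks, and $\delta\in(0,1)$ is a failure probability. We set

$$
D=d+\log(8m/\delta),\qquad L=8\log(2m),
$$

so that $1\le L\le 8D$.

### 3.2 A simple example

Let $d=1$, and let task $j$ measure its parameter with precision $a_j$. In the precision-weighted mean, one outlier with very large $a_j$ determines the answer. If we cap the precisions at the $k$-th largest, no task holds more than a fraction $1/k$ of the weight. The capped tasks can use their own estimates, at a total cost of at most $k$ degrees of freedom.

Now let $d$ be large. Suppose that for each coordinate $i$, there are $k/2$ tasks with precision matrix $I+te_ie_i^\top$, where $t$ is huge. The many remaining tasks have precision $I$. Each of the $kd/2$ special tasks holds more than a fraction $1/k$ of the information in one direction. Fitting these tasks separately costs $kd^2/2$ degrees of freedom. Fitting only their special directions separately costs $kd/2$.

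With $f$ outliers, we will take $k$ proportional to $f$. The second cost is then of order $fd$, which any estimator must already pay to fit the outliers. Lemma 5.2 shows that such a choice of directions exists for all designs, even when they do not commute.

One could instead pool within groups of tasks. However, isolating $f$ outliers in a binary tree can take on the order of $f\log(m/f)$ groups, and each task then borrows only from its own group.

## 4 Single task regression

Task $j$ observes $Y_j=X_j\theta_j+\zeta_j$, with a fixed design $X_j\in\mathbb R^{n_j\times d}$. The sample sizes may differ. Put $A_j=X_j^\top X_j$. The error of an estimate $\hat\theta_j$ is

$$
\ell_j=\|\hat\theta_j-\theta_j\|_{A_j}^2 .
$$

We assume that the noise scale is known, and normalize it to one.

**Assumption 4.1 (Sub-Gaussian noise).** The vectors $\zeta_j$ are independent, and $\mathbb E\exp\langle u,\zeta_j\rangle\le\exp(\|u\|^2/2)$ for all $u$.

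Let $\omega\in[0,1]$ satisfy $\operatorname{Cov}(\zeta_j)\succeq(1-\omega)I$ for all $j$. The value $\omega=1$ is always allowed, and $\omega=0$ is allowed for standard Gaussian noise. The estimator does not use $\omega$.

We take $A_j\succ0$, with arbitrary eigenvalues. Singular designs are treated in Section 6.1. With $M_j=A_j^{1/2}$, we reduce the data to

$$
y_j=M_j^{-1}X_j^\top Y_j=\mu_j+\xi_j\in\mathbb R^d,\qquad \mu_j=M_j\theta_j. \tag{2}
$$

The matrix $M_j^{-1}X_j^\top$ has orthonormal rows, so $\xi_j$ inherits both properties of $\zeta_j$. An estimate $\hat\mu_j$ gives $\hat\theta_j=M_j^{-1}\hat\mu_j$, with $\ell_j=\|\hat\mu_j-\mu_j\|^2$.

**Theorem 4.2 (Hsu et al., 2012).** If $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$, and $\Pi$ is a fixed orthogonal projector of rank $p$, then for every $x>0$,

$$
\mathbb P\big(\|\Pi\xi\|^2>2p+3x\big)\le e^{-x}.
$$

In particular, separate least squares gives $\ell_j\le3D$ for all $j$ with high probability.

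## 5 Directional pooling

### 5.1 Multi-task setting

For a centre $\theta\in\mathbb R^d$ and a set $S\subseteq[m]$ of related tasks, write

$$
\Delta_j=\|\theta_j-\theta\|_{A_j},\qquad Q=\sum_{j\in S}\Delta_j^2,\qquad f=m-|S|,\qquad \varepsilon=f/m.
$$

We call the designs *$B$-balanced* if $A_j\preceq\frac Bm\sum_iA_i$ for every $j$.

All our upper bounds hold on a single event $\mathcal G$ of probability at least $1-\delta$, defined in Lemma A.1. This event involves only the designs and the noise. The bounds therefore hold simultaneously for all $\theta$, $S$ and $(\theta_j)$. In particular, an adversary who has seen all the data may choose the outliers and overwrite their responses.

### 5.2 Capping the designs

A *level* is an integer $k\in\{1,2,4,\dots\}$ with $k\le m/2$.

**Definition 5.1 (Cap at level $k$).** Let

$$
F(K)=\frac1k\sum_{j}\big(A_j^{-1}+K^{-1}\big)^{-1}.
$$

Start from $K=\frac1k\sum_jA_j$, and replace $K$ by $F(K)$ until $F(K)\succeq K/2$. For the final $K$, set

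$$
W_j=(I+M_jK^{-1}M_j)^{-1/2},\qquad \tilde A_j=M_jW_j^2M_j=(A_j^{-1}+K^{-1})^{-1},\qquad H=\sum_j\tilde A_j .
$$

Let $\kappa$ be the largest number such that $\tilde A_j\preceq H/\kappa$ for all $j$. Let $P_j$ project onto the eigenvectors of $M_jK^{-1}M_j$ with eigenvalue at most one.

Task $j$ will use the pooled estimate on the range of $P_j$ and its own data on the orthogonal complement. Put $\chi=\max_j\lambda_{\max}(A_j)/\min_j\lambda_{\min}(A_j)$.

**Lemma 5.2 (Properties of the cap).** The iteration stops after at most $d\log_2(m\chi)$ updates, and the following hold.

1. $\kappa\ge k/2$.
2. $\sum_j\operatorname{rank}(I-P_j)\le2kd$, and $P_j\preceq2W_j^2$ for every $j$.
3. If the designs are $B$-balanced and $k\le m/(2B)$, then $P_j=I$ and $A_j\preceq(2B/m)H$ for every $j$. In particular, $\kappa\ge m/(2B)$.

### 5.3 Fitting a common parameter

At a given level, define

$$
Z_j=\sqrt\kappa\,W_jM_jH^{-1/2},\qquad u_j=W_jy_j,\qquad \Gamma=\sum_jZ_j^\top W_j^2Z_j .
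$$

Whatever the original designs were, these matrices satisfy

$$
\|Z_j\|\le1,\qquad \sum_jZ_j^\top Z_j=\kappa I,\qquad \Gamma\preceq\kappa I. \tag{3}
$$

This is enough regularity for a spectral filter.

**Algorithm 1: Filter at level $k$**

Initialize $w_j=1$ for all $j$. While $\rho:=\sum_j(1-w_j)\le\kappa/4$, repeat:

1. Compute $\beta=\arg\min_b\sum_jw_j\|u_j-Z_jb\|^2$ and $g_j=Z_j^\top(u_j-Z_j\beta)$.
2. Compute the largest eigenvalue $\lambda_1$ of $\sum_jw_jg_jg_j^\top-\Gamma$, and a corresponding unit eigenvector $e$.
3. Set
$$
t_j=(\|g_j\|^2-6D)_+,\qquad s_j=(\langle g_j,e\rangle^2-2L)_++t_j,\qquad \lambda=(\lambda_1)_++\sum_jw_jt_j .
$$
4. Record $\beta$ together with its *certificate* $\lambda+L\rho$.
5. If $\sum_jw_js_j=0$, leave the loop. Otherwise multiply each positive $w_j$ by $1-s_j/\max_{i:w_i>0}s_i$.

Return $\bar\theta_k=\sqrt\kappa\,H^{-1/2}\beta$ for the recorded $\beta$ with the smallest certificate.

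Each update sets one more weight to zero, so there are at most $m+1$ iterations. The certificate replaces the usual stopping rule, which would require knowing $f$ or $Q$.

**Theorem 5.3 (Error of the common parameter).** There is a universal $c_0>0$ such that, on $\mathcal G$, every level and every pair $(\theta,S)$ with $f\le c_0\kappa$ satisfy

$$
\|\bar\theta_k-\theta\|_H^2\lesssim D+Q+N,\qquad\text{where}\quad N=\frac{Lf^2}{\kappa}+\min\Big\{\omega f,\frac{Df^2}{\kappa}\Big\}.
$$

## 6 The Directionally Capped Pooling algorithm

### 6.1 Description of the algorithm

**Algorithm 2: DCP**

**Input:** the reduced data $(A_j,y_j)_{j\le m}$ and the confidence parameter $\delta$.

1. For each level $k$:
   - Compute the cap and run Algorithm 1.
   - Compute the residuals $r_j=P_j(y_j-M_j\bar\theta_k)$ and the set $O_k=\{j:\|r_j\|^2>25D\}$.
   - Set $\hat\mu_j^k=y_j$ for $j\in O_k$, and $\hat\mu_j^k=y_j-r_j$ otherwise.
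2. Choose the level $\hat k$ that minimizes
$$
\operatorname{crit}(k)=\sum_j\min\{\|r_j\|^2,25D\}+25Dk .
$$
3. Return $\hat\theta_j=M_j^{-1}\hat\mu_j^{\hat k}$ for every $j$.

The algorithm uses $O\big(m(m+d\log(m\chi))\log m\big)$ products, inversions and eigendecompositions of $d\times d$ matrices, which we treat as exact operations. For rational designs, $\log\chi$ is polynomial in the input length.

**Singular designs.** Use a pseudo-inverse in (2), and add independent standard Gaussian noise on the kernel of $A_j$. Run DCP with $A_j+\eta^2I$ in place of $A_j$, and return $(A_j^{1/2})^+\hat\mu_j^{\hat k}$. Then $\ell_j\le\|\hat\mu_j^{\hat k}-\mu_j\|^2$, and the balancedness constant does not increase.

The proofs use the means only through $\|\mu_j-M_j\theta\|$. Since $\|(A_j+\eta^2I)^{1/2}-A_j^{1/2}\|\le\eta$, the upper bounds hold with $\Delta_j+\eta\|\theta\|$ in place of $\Delta_j$. For centres with $\|\theta\|\le R_0$, the choice $\eta=1/(R_0\sqrt m)$ changes only the constants. The running time depends on $R_0$ through its logarithm.

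### 6.2 Theoretical analysis

**Overall error.** Our main result has no condition on the designs or on the number of outliers.

**Theorem 6.1 (Oracle inequality).** On $\mathcal G$, DCP satisfies $\ell_j\le46D$ for every task, and

$$
\sum_{j=1}^m\ell_j\ \lesssim\ D+\min_{\theta\in\mathbb R^d}\sum_{j=1}^m\min\big\{\|\theta_j-\theta\|_{A_j}^2,\,D\big\}. \tag{4}
$$

To recover (1), suppose that $n_j=n$ and that all but $\varepsilon m$ parameters lie within Euclidean distance $h$ of some $\theta$. Normalize the covariates so that $A_j\preceq nI$. This serves only to give $\Delta_j^2\le nh^2$. Then (4) yields

$$
\frac1{mn}\sum_j\ell_j\lesssim\frac D{mn}+\min\Big\{h^2,\frac Dn\Big\}+\frac{\varepsilon D}{n}.
$$

DCP does not compute the minimum in (4). For rank-one designs of large norm, that minimum is $D$ times the least number of violated equations in a linear system, which is NP-hard to approximate within any constant (Arora et al., 1997). The $2kd$ separately fitted directions let the estimator avoid this problem.

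**Individual error.** On balanced designs, the same estimator gives a sharper bound for each task. It does not need to know $B$.

**Theorem 6.2 (Individual error).** There is a universal $c_1>0$ with the following property. If the designs are $B$-balanced, then on $\mathcal G$, for every pair $(\theta,S)$ with $B\varepsilon\le c_1$ and every task $j$,

$$
\ell_j\lesssim\Delta_j^2+\frac Bm(D+Q)+B^2\varepsilon^2\log m+\min\{\omega B\varepsilon,\ B^2\varepsilon^2D\}.
$$

The outlier terms are always $O(B^2\varepsilon^2D)$. For Gaussian noise they reduce to $B^2\varepsilon^2\log m$.

With $\delta=m^{-2}$, both theorems also hold in expectation, with $D$ of order $d+\log m$. Indeed, $\ell_j\le50D+2\|\xi_j\|^2$ always holds. By Cauchy–Schwarz, the complement of $\mathcal G$ therefore contributes $O(D/m)$ per task.

**Lower bounds.** The first of the following bounds holds for each full-rank design separately.

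**Theorem 6.3 (Minimax lower bounds).** Let the noise be standard Gaussian, and fix any estimator.

1. Let $A_1,\dots,A_m\succ0$ be arbitrary, let $f\in\{0,\dots,m\}$, and let $\Delta\ge0$. There are fixed parameters and a centre, with $\Delta_j\le\Delta$ for all but at most $f$ tasks, such that
$$
\mathbb E\sum_j\ell_j\gtrsim d+fd+m\min\{\Delta^2,d\}.
$$
2. Let $A_1=\dots=A_p=I$ and $A_j=0$ for $j>p$, so that $B=m/p$. Let $f\in\{0,\dots,p\}$, $\varepsilon=f/m$ and $Q\ge0$. There is an instance with $1\in S$, $\Delta_1=0$, $\sum_{j\in S}\Delta_j^2\le Q$ and at most $f$ outliers, which may depend on the data, such that
$$
\mathbb E\,\ell_1\gtrsim\min\Big\{d,\ \frac Bm(d+Q)+B^2\varepsilon^2\Big\}.
$$
If $f\ge p-1$, the right-hand side can be replaced by $d$.

Thus, for $d\ge\log m$, the overall minimax rate is the same for all full-rank designs, and DCP attains it up to a constant. For Gaussian noise, Theorem 6.2 is optimal up to a logarithm, and a condition of the form $B\varepsilon\lesssim1$ is necessary.

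**Discussion.** Table 1 compares the guarantees in the normalization of (1), for Gaussian noise and $d\ge\log m$.

| | Condition for the overall bound | Overall error | Outlier term in the individual error |
|---|---|---|---|
| Duan and Wang (2023) | eigenvalues bounded below | $\mathfrak r$, times conditioning factors | $\varepsilon^2d/n$, times conditioning factors |
| Kim (2026) | balancedness | $\mathfrak r$, times logarithms and factors in $B$ | $\varepsilon^2d/n$, times logarithms and factors in $B$ |
| **DCP** | **none** | $O(\mathfrak r)$ | $O(B^2\varepsilon^2\log(m)/n)$ if $B\varepsilon\le c_1$ |

*Table 1: Guarantees for robust multi-task linear regression.*

For random designs with second moments $\Sigma_j$, the bounds transfer to out-of-sample error whenever $\frac12n_j\Sigma_j\preceq A_j\preceq2n_j\Sigma_j$. This event has high probability when the whitened covariates are sub-Gaussian and $n_j$ is a sufficiently large multiple of $D$. It does not depend on the spectra of the $\Sigma_j$.

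We do not claim optimality when $n_j\ll d$, since an outlier then has fewer than $d$ degrees of freedom. The next statement describes an obstacle to a large improvement in that regime.

**Proposition 6.4 (One observation per task).** Fix $\gamma\in(0,1/2)$. Suppose that, for $n_j=1$ and standard Gaussian noise, a polynomial-time estimator achieves
$$
\sum_j\ell_j\le(d+fd^{1/2-\gamma})\operatorname{polylog}m
$$
with probability $0.9$ whenever all but $f$ tasks share a parameter. Let $m=\lceil d^{1+\gamma/2}\rceil$ and $f=\lceil d^{1/2+\gamma}\rceil$. Then a polynomial-time test distinguishes a standard Gaussian $m\times(d+1)$ matrix from every matrix whose last column differs in at most $f$ entries from a combination of the other columns.

Such a test would detect a planted sparse vector in a random subspace when $fd$ exceeds $m^{3/2}$ by a polynomial factor. This is beyond the threshold of the known spectral methods (Hopkins et al., 2016; Mao and Wein, 2021).

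## 7 Conclusion

The minimax rate of robust multi-task linear regression is attainable in polynomial time without eigenvalue or balancedness conditions. Balancedness affects the error of individual tasks, but it does not affect the optimal total. The proof rests on the fact that withholding $O(kd)$ directions limits every task to an $O(1/k)$ share of the information in every direction.

Our results concern linear models with a known noise scale. Generalized linear models, and the best polynomial-time rate with fewer than $d$ observations per task, remain open.

## A Appendix: Technical lemma

For a level $k$, put $\nu_j=Z_j^\top W_j\xi_j$ and $G(x)=\sqrt{\kappa x}+x$. The function $G$ is increasing and subadditive. For $O\subseteq[m]$, define the subspace

$$
V_{k,O}=\big\{(z_j)\in\mathbb R^{md}:\ \exists\,\vartheta\in\mathbb R^d\ \text{with}\ P_jz_j=P_jM_j\vartheta\ \text{for all } j\notin O\big\}.
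$$

By Lemma 5.2, its dimension is at most $d+2kd+|O|d\le3d(k+|O|)$. The caps and these subspaces depend only on the designs. We write $\xi$, $\mu$ and $y$ for the stacked vectors.

**Lemma A.1 (The event $\mathcal G$).** With probability at least $1-\delta$, the following hold for all levels, all tasks and all unit vectors $e$.

- **(E1)** $\|\xi_j\|^2\le3D$ and $\|\sum_j\nu_j\|^2\le3\kappa D$.
- **(E2)** $-\omega\kappa-CG(D)\le\sum_j\langle\nu_j,e\rangle^2-e^\top\Gamma e\le CG(D)$.
- **(E3)** $\sum_j(\langle\nu_j,e\rangle^2-L)_+\le CD$.
- **(E4)** For all $(k,O)$ and $(k',O')$, the projection of $\xi$ onto $V_{k,O}+V_{k',O'}$ has squared norm at most $6D(k+|O|+k'+|O'|)$.

*Proof.* There are at most $m$ levels. By (3), the vector $\kappa^{-1/2}\sum_j\nu_j$ satisfies the hypothesis of Theorem 4.2. Taking $x=\log(8m/\delta)$ there shows that (E1) fails with probability at most $\delta/4$.

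For (E2) and (E3), fix a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Section 4.4). Put $x_0=d\log9+\log(24m/\delta)\lesssim D$.

For fixed $e$, the variables $\langle\nu_j,e\rangle$ are independent and sub-Gaussian, with variance proxies $\gamma_j=\|W_jZ_je\|^2\le1$. These proxies sum to $e^\top\Gamma e\le\kappa$, and the variances lie in $[(1-\omega)\gamma_j,\gamma_j]$. By Bernstein's inequality for sub-exponential variables, $\sum_j\langle\nu_j,e\rangle^2$ is within $C(\sqrt{\kappa x_0}+x_0)$ of its mean, except with probability $2\exp(-x_0)$. Applying the net bound to $\sum_j(\nu_j\nu_j^\top-\mathbb E\nu_j\nu_j^\top)$ gives (E2), with total failure probability at most $\delta/8$.

For $T\subseteq[m]$, we have $\mathbb E\exp\big(\frac14\sum_{j\in T}\langle\nu_j,e\rangle^2\big)\le2^{|T|/2}$. Hence

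$$
\mathbb P\Big(\sum_{j\in T}\langle\nu_j,e\rangle^2>4|T|\log(2m)+4x_0\Big)\le m^{-|T|}\exp(-x_0).
$$

Since $\sum_Tm^{-|T|}\le3$, a union bound over $T$, the net and the levels costs at most $\delta/8$. Outside this event, $\sum_{j\in T}\langle\nu_j,e\rangle^2\le L|T|+8x_0$ for all $T$ and all unit $e$. Choosing $T=\{j:\langle\nu_j,e\rangle^2>L\}$ gives (E3).

Finally, at most $m^q$ pairs $(k,O)$ satisfy $k+|O|=q$. For two pairs with values $q$ and $q'$, apply Theorem 4.2 with $p\le3d(q+q')$ and $x=(q+q')\log(8m/\delta)$. Then (E4) fails with probability at most $\sum_{q,q'\ge1}(\delta/8)^{q+q'}\le\delta/8$. ∎

## B Appendix: Properties of the cap

*Proof of Lemma 5.2.* Inversion reverses the order on positive definite matrices, so $F$ is monotone. Write $A=\sum_jA_j$, and let $K_0=A/k,K_1,\dots$ be the iterates. Since $F(K_0)\preceq K_0$, they decrease. By induction, any $K'\succ0$ with $K'\preceq K_0$ and $F(K')\succeq K'$ is a lower bound for all of them.

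Let $a=\min_j\lambda_{\min}(A_j)$. Then $aI\preceq K_0$ and $F(aI)\succeq\frac{m}{2k}aI\succeq aI$. Thus $aI\preceq K_t\preceq m\chi aI$ for all $t$. If the stopping test fails at $K_t$, all eigenvalues of $K_t^{-1}K_{t+1}$ are at most one, and one is below $1/2$. Each update therefore at least halves the determinant, which proves the bound on the number of updates.

At termination, $\frac k2K\preceq H\preceq kK$. Hence $\tilde A_j\preceq K\preceq2H/k$, which is claim 1.

Let $\tau_{j,1},\dots,\tau_{j,d}$ be the eigenvalues of $M_jK^{-1}M_j$. Then

$$
\sum_{j,i}\frac{\tau_{j,i}}{1+\tau_{j,i}}=\sum_j\operatorname{tr}(K^{-1}\tilde A_j)=\operatorname{tr}(K^{-1}H)\le kd .
$$

Every $\tau_{j,i}>1$ contributes more than $1/2$, so there are at most $2kd$ such eigenvalues. The matrix $W_j^2$ commutes with $P_j$, and its eigenvalues on the range of $P_j$ are $1/(1+\tau_{j,i})\ge1/2$. This proves claim 2.

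For claim 3, put $K'=A/(2k)$. Balancedness gives $A_j\preceq K'$, so $(A_j^{-1}+K'^{-1})^{-1}\succeq A_j/2$ and $F(K')\succeq K'$. Therefore $K\succeq K'\succeq A_j$. It follows that $P_j=I$ and $H\succeq A/2$. Finally, $\tilde A_j\preceq A_j\preceq(B/m)A\preceq(2B/m)H$. ∎

## C Appendix: Error of the common parameter

*Proof of Theorem 5.3.* We work on $\mathcal G$ and take $c_0\le1/8$. The constants below do not depend on $c_0$, which we decrease twice. Put $R=D+Q$ and $\beta^*=\kappa^{-1/2}H^{1/2}\theta$, so that $Z_j\beta^*=W_jM_j\theta$.

Consider a recorded iterate. Its least squares solution is unique, because $\sum_jw_jZ_j^\top Z_j\succeq(\kappa-\rho)I$. Write $v=\beta-\beta^*$ and $E=\kappa\|v\|^2$. At the returned iterate, $E=\|\bar\theta_k-\theta\|_H^2$.

For $j\in S$, we have

$$
g_j=\nu_j+a_j,\qquad a_j=Z_j^\top b_j-Z_j^\top Z_jv,\qquad b_j=W_j(\mu_j-M_j\theta).
$$

Since $\|b_j\|\le\Delta_j$, (3) gives

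$$
\sum_{j\in S}\|a_j\|^2\le2(Q+E). \tag{5}
$$

Let $\bar w_j=1-w_j\mathbf 1\{j\in S\}\in[0,1]$. Then $\sum_j\bar w_j\le f+\rho$. By (E3), every unit vector $e$ satisfies

$$
\sum_j\bar w_j\langle\nu_j,e\rangle^2\le L(f+\rho)+CD. \tag{6}
$$

**Step 1: second moments.** By (E2), $\sum_j\langle\nu_j,e\rangle^2\lesssim\kappa+D$. Expanding the squares and using (5) with Cauchy–Schwarz,

$$
\Big|\sum_{j\in S}w_j\big(\langle g_j,e\rangle^2-\langle\nu_j,e\rangle^2\big)\Big|\lesssim\sqrt{(\kappa+D)(Q+E)}+Q+E\lesssim G(R+E).
$$

Together with (E2) and (6), this gives, for every unit $e$,

$$
-\omega\kappa-L(f+\rho)-CG(R+E)\le\sum_{j\in S}w_j\langle g_j,e\rangle^2-e^\top\Gamma e\le CG(R+E). \tag{7}
$$

The sum of $w_j\langle g_j,e\rangle^2$ over all tasks is at most $e^\top\Gamma e+\lambda$. Also, $\sum_{j\notin S}w_j\|g_j\|^2\le6Df+\lambda$ by the definition of $t_j$. Combining these two facts with the lower bound in (7),

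$$
\sum_{j\notin S}w_j\langle g_j,e\rangle^2\le\lambda+L(f+\rho)+CG(R+E)+\min\{\omega\kappa,6Df\}. \tag{8}
$$

**Step 2: the error of any recorded iterate.** Suppose that $v\ne0$, and take $e=v/\|v\|$. The normal equation $\sum_jw_jg_j=0$ gives

$$
\sum_{j\in S}w_j\langle Z_jv,Z_je\rangle=\sum_{j\in S}w_j\langle\nu_j,e\rangle+\sum_{j\in S}w_j\langle b_j,Z_je\rangle+\sum_{j\notin S}w_j\langle g_j,e\rangle .
$$

By (3), the left-hand side is at least $(\kappa-f-\rho)\|v\|\ge\frac12\sqrt{\kappa E}$. We bound the three terms on the right.

- The first equals $\sum_j(1-\bar w_j)\langle\nu_j,e\rangle$. By (E1) and (6), it is at most $\sqrt{3\kappa D}+\sqrt{(f+\rho)(L(f+\rho)+CD)}$.
- The second is at most $\sqrt{\kappa Q}$, by Cauchy–Schwarz and (3).
- The third is at most the square root of $f$ times the right-hand side of (8).

Squaring and dividing by $\kappa$ yields

$$
E\le C\Big(R+N+\frac{L\rho^2}{\kappa}+\frac{f\lambda}{\kappa}+f\sqrt{\frac{R+E}{\kappa}}+\frac f\kappa(R+E)\Big).
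$$

We have $Cf\sqrt{(R+E)/\kappa}\le\frac14(R+E)+C^2f^2/\kappa$ and $f^2/\kappa\le N$. For small enough $c_0$, we also have $Cf/\kappa\le1/4$. Rearranging, every recorded iterate satisfies

$$
E\lesssim R+N+\frac{L\rho^2}{\kappa}+\frac{f\lambda}{\kappa}. \tag{9}
$$

This also holds when $v=0$.

**Step 3: some iterate has a small certificate.** Now let $e$ be the eigenvector used by the algorithm. By (E1), $\|\nu_j\|^2\le3D$. Hence, for $j\in S$,

$$
t_j\le2\|a_j\|^2,\qquad(\langle g_j,e\rangle^2-2L)_+\le2(\langle\nu_j,e\rangle^2-L)_++2\|a_j\|^2 .
$$

By (E3) and (5), it follows that $\sum_{j\in S}w_js_j\lesssim R+E$. The upper bound in (7) gives

$$
\sum_{j\notin S}w_j(\langle g_j,e\rangle^2-2L)_+\ge(\lambda_1)_+-CG(R+E)-2Lf,
$$

where the case $\lambda_1\le0$ is trivial. Moreover, $\sum_{j\notin S}w_jt_j\ge\sum_jw_jt_j-C(R+E)$. Therefore

$$
\sum_{j\notin S}w_js_j-\sum_{j\in S}w_js_j\ge\lambda-CG(R+E)-2Lf. \tag{10}
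$$

Consider the invariant $\sum_{j\in S}(1-w_j)\le\sum_{j\notin S}(1-w_j)$, which holds initially. When it holds, $\rho\le2f\le\kappa/4$, so the iterate is recorded. If the left-hand side of (10) is also positive, the algorithm performs an update, and the update preserves the invariant. There are finitely many updates. Hence some recorded iterate has $\rho\le2f$ and

$$
\lambda\le CG(R+E)+2Lf .
$$

Put $x=R+N$. At this iterate, (9) gives $R+E\lesssim x+f\lambda/\kappa$. By subadditivity of $G$,

$$
\lambda\lesssim G(x)+\sqrt{f\lambda}+\frac f\kappa\lambda+Lf .
$$

For small enough $c_0$, this implies $\lambda\lesssim G(x)+Lf$. The returned iterate has the smallest certificate, so it satisfies

$$
\lambda+L\rho\lesssim\sqrt{\kappa x}+x+Lf. \tag{11}
$$

**Step 4: the returned iterate.** Recall that $f\le\kappa$, $\rho\le\kappa$, $L\ge1$ and $Lf^2/\kappa\le x$. Multiplying (11) by $f/\kappa$ gives $f\lambda/\kappa\lesssim x$. Multiplying (11) by $\rho/\kappa$ and writing $z=L\rho^2/\kappa$ gives $z\lesssim\sqrt{zx}+x$, and hence $z\lesssim x$. Substituting both bounds into (9) gives $E\lesssim x=D+Q+N$. ∎

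## D Appendix: Overall error

*Proof of Theorem 6.1.* We work on $\mathcal G$ and write $\hat\mu=\hat\mu^{\hat k}$. By construction, $\|\hat\mu_j-y_j\|\le5\sqrt D$. By (E1), $\ell_j\le(5+\sqrt3)^2D\le46D$.

We prove that, for a universal $C_2$ and every pair $(\theta,S)$,

$$
\sum_j\ell_j+D\hat k\le C_2(D+fD+Q). \tag{12}
$$

Taking $S=\{j:\Delta_j^2\le D\}$ and minimizing over $\theta$ then gives (4).

Let $k$ be the smallest power of two that is at least $\max\{1,2f/c_0\}$. Then $k\lesssim1+f$. If $k>m/2$, the left-hand side of (12) is at most $47mD\lesssim(1+f)D$, and we are done.

Otherwise $k$ is a level, and $f\le c_0\kappa$ by Lemma 5.2. At this level $N\lesssim fD$, so Theorem 5.3 gives

$$
\|\bar\theta_k-\theta\|_H^2\lesssim D+fD+Q .
$$

Using the projectors of level $k$, define $\mu'\in V_{k,S^c}$ by

$$
\mu'_j=(I-P_j)y_j+P_jM_j\bar\theta_k\quad(j\in S),\qquad \mu'_j=y_j\quad(j\notin S).
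$$

Put $q=k+f$ and $\hat q=\hat k+|O_{\hat k}|$. By orthogonality,

$$
\|\mu'-\mu\|^2=\sum_{j\in S}\|(I-P_j)\xi_j\|^2+\sum_{j\notin S}\|\xi_j\|^2+\sum_{j\in S}\|P_j(M_j\bar\theta_k-\mu_j)\|^2 .
$$

The first two sums form the squared norm of the projection of $\xi$ onto a subspace of $V_{k,S^c}$. By (E4), they total at most $12Dq$. Since $P_j\preceq2W_j^2$, the last sum is at most $4\|\bar\theta_k-\theta\|_H^2+2Q$. Hence

$$
\|\mu'-\mu\|^2\lesssim D+fD+Q. \tag{13}
$$

By the choice of $\hat k$,

$$
\|y-\hat\mu\|^2+25D\hat q=\operatorname{crit}(\hat k)\le\operatorname{crit}(k)\le\|y-\mu'\|^2+25Dq .
$$

Substituting $y=\mu+\xi$ gives

$$
\|\hat\mu-\mu\|^2+25D\hat q\le\|\mu'-\mu\|^2+25Dq+2\langle\xi,\hat\mu-\mu'\rangle .
$$

The vector $\hat\mu-\mu'$ lies in $V_{\hat k,O_{\hat k}}+V_{k,S^c}$. By (E4),

$$
2\langle\xi,\hat\mu-\mu'\rangle\le24D(q+\hat q)+\tfrac14\|\hat\mu-\mu'\|^2\le24D(q+\hat q)+\tfrac12\|\hat\mu-\mu\|^2+\tfrac12\|\mu'-\mu\|^2 .
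$$

Therefore $\frac12\|\hat\mu-\mu\|^2+D\hat q\le\frac32\|\mu'-\mu\|^2+49Dq$. Together with (13) and $q\lesssim1+f$, this proves (12). ∎

## E Appendix: Individual error

*Proof of Theorem 6.2.* Take $c_1=\min\{c_0/2,\,1/(4C_2)\}$.

Suppose first that $\hat k>m/(2B)$. By (12) and $f\le c_1m/B$,

$$
\frac{mD}{2B}\le C_2(D+Q)+\frac{mD}{4B}.
$$

Thus $D\lesssim\frac Bm(D+Q)$, and the bound $\ell_j\le46D$ proves the claim.

Suppose now that $\hat k\le m/(2B)$. At level $\hat k$, Lemma 5.2 gives $P_j=I$, $A_j\preceq(2B/m)H$ and $\kappa\ge m/(2B)$. In particular, $f\le c_0\kappa$. Let $e_j=\|M_j\bar\theta_{\hat k}-\mu_j\|$. By Theorem 5.3,

$$
e_j^2\le2\Delta_j^2+\frac{4B}{m}\|\bar\theta_{\hat k}-\theta\|_H^2\lesssim\Delta_j^2+\frac Bm(D+Q)+B^2\varepsilon^2L+\min\{\omega B\varepsilon,B^2\varepsilon^2D\}.
$$

If $j\notin O_{\hat k}$, then $\ell_j=e_j^2$. If $j\in O_{\hat k}$, then $e_j>5\sqrt D-\|\xi_j\|\ge\|\xi_j\|$, so $\ell_j=\|\xi_j\|^2\le e_j^2$. ∎

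## F Appendix: Lower bounds

*Proof of Theorem 6.3.* We use the following consequence of Assouad's lemma (Tsybakov, 2009, Section 2.7). Suppose that a Gaussian vector has identity covariance and that its mean ranges over a cube $[-a,a]^r$, in $r$ orthonormal coordinates. Then the minimax squared error for the mean is at least $cr\min\{a^2,1\}$. In each part, it suffices to obtain the three terms separately.

**Part 1.** Each $M_j$ is invertible, so we may specify the means $\mu_j$ freely.

- If all parameters are equal, $\mu$ ranges over a subspace of dimension $d$. This gives $cd$.
- If $f$ means are free and the others are zero, $\mu$ ranges over a subspace of dimension $fd$. This gives $cfd$.
- If $\theta=0$ and every coordinate of $\mu$ lies in $[-\Delta/\sqrt d,\Delta/\sqrt d]$, then all $\Delta_j\le\Delta$. This gives $cm\min\{\Delta^2,d\}$.

**Part 2.** Here $B/m=1/p$ and $B\varepsilon=f/p$. We always take $\theta=\theta_1$.

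If all parameters are equal, the average of $y_1,\dots,y_p$ is sufficient and has covariance $I/p$. This gives $cd/p$.

Next, let $\theta_j=0$ for $j\ge2$, so that only $y_1$ is informative. If $\theta_1$ ranges over the cube of half-side $\sqrt{Q/(pd)}$, then $\sum_j\Delta_j^2\le Q$. This gives $c\min\{Q/p,d\}$. If $f\ge p-1$, we can instead declare tasks $2,\dots,p$ to be outliers and use a cube of half-side one. This gives $cd$.

Finally, let $f\ge1$, and let $v$ have norm $t=f/(2p)\le1/2$. The total variation distance between $\mathcal N(v,I)$ and $\mathcal N(0,I)$ is at most $t/2$. When all parameters equal $v$, couple each $y_j$, $j\le p$, maximally and independently with some $y'_j\sim\mathcal N(0,I)$.

The expected number of disagreements is at most $f/4$, and $\mathbb P(y_1\ne y'_1)\le1/4$. With probability at least $1/2$, there are therefore at most $f$ disagreements, none of them in task 1. On this event, the adversary replaces the disagreeing $y_j$ by $y'_j$. Otherwise it does nothing. The resulting data coincide with a clean sample from the parameter $0$ with probability at least $1/2$. The risks under the two instances thus sum to at least $t^2/4$, which gives $cf^2/p^2$. ∎

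*Proof of Proposition 6.4.* Given the matrix $[X,b]$, draw $\xi\sim\mathcal N(0,I_m)$. Give task $j$ the $j$-th row of $X$ and the response $b_j+\xi_j$. Let $\hat b$ be the vector of fitted values. Declare the matrix structured if $\|\hat b-b\|^2<m/4$.

For a structured matrix, all but $f$ tasks share a parameter. We may assume that $X$ has no zero row, since the test can otherwise declare the matrix structured at once. With probability $0.9$, we then have $\|\hat b-b\|^2\le d\operatorname{polylog}m=o(m)$.

For a Gaussian matrix, the conditional law of $b$ given the estimator's input is $\mathcal N((b+\xi)/2,\,I/2)$. Hence $\|\hat b-b\|^2$ stochastically dominates $\chi^2_m/2$, and it exceeds $m/4$ with probability tending to one. ∎
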